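# Universal Statistical Query Hardness of Estimation under Realizable Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the realizable ε-contamination model, each sample is deleted with a probability that depends arbitrarily on its value but is at most ε. Diakonikolas, Kane and Pittas [DKP26] showed that, for constant ε, efficient Statistical Query (SQ) algorithms need $d^{\tilde\Omega(1/\delta^2)}$ samples to estimate a Gaussian mean to error δ. They asked what happens for other distributions and other tasks. We show that no smooth distribution improves on the Gaussian tradeoff. A lower bound of $d^{\Omega(1/\delta^2)}$ holds for *every* density on $\mathbb R^d$ whose logarithm has a 1-Lipschitz gradient, without independence, symmetry, log-concavity or tail assumptions. It is tight in the SQ model whenever the density is also subgaussian. For regular parametric models we obtain an explicit exponent in terms of the Fisher information. One consequence is a lower bound for Gaussian covariance estimation in Frobenius norm with exponent of order $1/\delta^2$, where order $1/\delta$ was known. The proofs match moments in the unknown parameter, separately for each data point.

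## 1 Introduction

Whether an observation is recorded often depends on its value. If this dependence is unrestricted, parameters are generally not identifiable. Ma, Verchand, Berrett, Wang and Samworth [MVB+24] introduced a model that bounds the strength of the dependence and leaves its form arbitrary.

**Definition 1.1 (Realizable ε-contamination).** Let $\varepsilon\in(0,1)$ and let $P$ have density $p$ on $\mathcal X$. An *ε-corrupted version* of $P$ is a distribution on $\mathcal X\cup\{\perp\}$ whose restriction to $\mathcal X$ has a density $f$ with $(1-\varepsilon)p\le f\le p$. The remaining mass is on the missing-value symbol $\perp$.

Throughout, δ is the target Euclidean error, and
$$L:=\log\frac1{1-\varepsilon},\qquad \gamma:=L/\delta .$$

The case $P=\mathcal N(\mu,I_d)$ is qualitatively understood. For constant ε, the sample complexity is $d\,e^{\Theta(\gamma^2)}$ [VPHK26]. Efficient SQ algorithms need $d^{\tilde\Omega(\gamma^2)}$ samples, and there are algorithms that nearly attain this [DKP26, VPHK26].

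These lower bounds use Non-Gaussian Component Analysis (NGCA) [DKS17], which relies on the Gaussian splitting as a product along every direction. They leave open whether other distributions, such as those with much lighter tails, are easier. Some tasks are indeed easier: Gaussian linear regression has no comparable gap [VPHK26]. Other distributions and other tasks are the two directions proposed at the end of [DKP26]. We address the following question:

> *Can the sample size $d^{\tilde\Theta(\gamma^2)}$ be improved by replacing the Gaussian with another smooth model?*

For SQ algorithms, we answer it negatively for every smooth location family and every regular model, in the senses defined below.

### 1.1 Our Results

**SQ model basics.** An SQ algorithm [Kea98] sees the data only through the following oracle.

**Definition 1.2 (STAT oracle).** Given $\phi:\mathcal X\cup\{\perp\}\to[-1,1]$, the oracle $\mathrm{STAT}(\tau)$ for a distribution $Q$ returns a number within $\tau$ of $\mathbb E_Q\phi$.

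An algorithm *estimates to error δ* if, for every parameter, corrupted version and valid oracle, its output is within δ of the parameter with probability at least $2/3$. The number $q$ of queries represents time, and $\tau^{-2}$ represents sample size.

**Theorem 1.3 (Every smooth location family is hard).** *There are absolute constants $c,C>0$ with the following property. Let $P$ have density $e^{-V}$ on $\mathbb R^d$, where $\nabla V$ is $1$-Lipschitz, and let $P_\mu$ be its translate by $\mu$. Let $\varepsilon\in(0,1)$ and $0<\delta\le c\min(1,L)$, and let $k$ be an integer with $1\le k\le c\gamma^2$. If an algorithm estimates $\mu$ to error δ using $q$ queries to $\mathrm{STAT}(\tau)$, then*
$$\tau\le\left(\frac{C(k+\log q)}{d}\right)^{k/4}.$$
*This holds even if $P$ is known and $\|\mu\|\le1$.*

For the Gaussian, [DKP26] obtain an exponent of at most order $\gamma^2/\log\gamma$, in dimension at least the square of that order. Theorem 1.3 has no logarithmic loss and remains nontrivial until $k+\log q$ has order $d$. Its main content, however, is that it applies to each $P$ individually. It is also tight for each $P$ that is subgaussian.

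**Theorem 1.4 (Matching upper bounds).** *Fix $\varepsilon\in(0,1)$ and $\sigma\ge1$. There is $C=C(\varepsilon,\sigma)$ with the following property. Let $Z\sim P$ be centered, with $\|\langle u,Z\rangle\|_{L^j}\le\sigma\sqrt j$ for all unit $u$ and all $j\ge2$. Suppose $P$ is known and $\|\mu\|\le1$. Let $\delta\le1$, and let $k$ be the least even integer above $C/\delta^2$. Then $\mu$ can be estimated to error δ:*

1. *with $(Cd/k)^k$ queries of tolerance $(k/(Cd))^{2k}$, provided $k\le d$;*
2. *from $d\,e^{Ck}$ samples, with unrestricted computation.*

Part 1 bounds queries and tolerance; we make no claim about its running time. For every smooth subgaussian $P$ and $d^{-1/2}\ll\delta\ll1$, the two theorems show that the optimal value of $\max(q,1/\tau)$ is $(d\delta^2)^{\Theta(1/\delta^2)}$, while $d\,e^{O(1/\delta^2)}$ samples suffice statistically.

We next consider a general model $\{P_\theta\}$, with densities $p_\theta$ and a parameter $\theta\in\mathbb R^d$ near $0$. We ask that its log-likelihood ratio be nearly linear in θ. In our examples, the map $s$ below is the score at $0$.

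**Definition 1.5 (Regular models).** A model is *$(b,\rho,R,\zeta)$-linear* with respect to a map $s:\mathcal X\to\mathbb R^d$ if there are a set $G\subseteq\{p_0>0\}$ and a set $\Theta_0$ of parameters such that:

- $\|s(x)\|\le\rho\sqrt d$ on $G$;
- $\Theta_0$ has probability at least $0.9$ under $\mathcal N(0,b^2I_d/d)$;
- each $\theta\in\Theta_0$ satisfies $|\log(p_\theta/p_0)-\langle\theta,s\rangle|\le R$ on $G$, and $P_0(G^c)+P_\theta(G^c)\le\zeta$.

A sequence of models and maps indexed by $d$ is *regular with information $\mathcal I>0$* if the following two conditions hold.

- For every $j$, the quantity $M_j:=\sup_d\sup_{\|u\|=1}\|\langle u,s\rangle\|_{L^j(P_0)}$ is finite.
- There is $K$ such that, for each small fixed $b$ and all large $d$, the model is $(b,\rho,Kb^2,\zeta)$-linear with $\rho^2=\mathcal I+o(1)$ and $\zeta=d^{-\omega(1)}$.

**Theorem 1.6 (Fisher information lower bound).** *Consider a regular sequence with information $\mathcal I$. For all $\varepsilon,\eta\in(0,1)$ there is $\delta_0>0$ such that the following holds for each fixed $\delta\le\delta_0$, as $d\to\infty$. Any SQ algorithm that estimates θ to error δ with tolerance*
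$$\tau\ge d^{-(1-\eta)\gamma^2/(32\mathcal I)}$$
*makes $d^{\omega(1)}$ queries. If $M_j\le j^{O(1)}$ for $j\ge 2$, it makes $2^{d^{\Omega(1)}}$ queries.*

This is a computational counterpart of the Cramér–Rao bound. If $n=\tau^{-2}$ is a large fixed power of $d$, an efficient SQ algorithm has error at least about $\frac L4\sqrt{\log d/(\mathcal I\log n)}$.

**Corollary 1.7.**

1. *Let $Z$ have density $e^{-V}$ on $\mathbb R$, with $V\in C^2$. Suppose that $V'(Z)$ and $\sup_{|h|\le2}|V''(Z+h)|$ have all moments finite. Then Theorem 1.6 applies to translates of the product of $d$ copies of this law, with $\mathcal I=\mathbb E V'(Z)^2$.*
2. *Fix ε, η and a sufficiently small δ. Estimating the covariance of $\mathcal N(0,\Sigma)$ on $\mathbb R^m$ to Frobenius error δ requires $2^{m^{\Omega(1)}}$ queries or tolerance below $m^{-(1-\eta)\gamma^2/8}$. This holds even if $\frac12I\preceq\Sigma\preceq2I$.*

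Part 1 includes densities proportional to $e^{-x^4}$ and $e^{-\cosh x}$, so even doubly exponential tails leave the exponent at order at least $\gamma^2$. For part 2, the earlier bound comes from the operator norm, where the exponent is roughly $1/\delta$ for small constant ε and is nearly attained [VPHK26].

**Remark 1.8.** No fixed number of finite score moments can replace regularity. Take independent coordinates with density proportional to $(1-x^2)_+^\beta$. The score has finite moments of every order below $\beta+1$. Yet binary search locates each coordinate's right endpoint to accuracy $h=\delta/\sqrt d$ using tolerance $\Omega_\beta((1-\varepsilon)h^{\beta+1})$.

A low-degree version of Theorem 1.3 appears in Appendix C.

### 1.2 Our Techniques

**Moment matching in the parameter.** An NGCA instance has density $p_0(x)(1+g(\langle v,x\rangle))$, where $g$ is orthogonal to polynomials of degree below $k$ under $\mathcal N(0,1)$. For a general $P_0$, the law of $\langle v,x\rangle$ varies with $v$. Matching its moments also gives no control over polynomials in other directions.

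We instead draw the parameter as a multiple of a standard Gaussian vector ξ, and let $y(x)$ be the score scaled into the unit ball. For each *fixed* $x$, the variable $\langle\xi,y(x)\rangle$ is exactly Gaussian, whatever $P_0$ is. Its variance depends on $x$, so we smooth $g$ by the missing variance $1-\|y(x)\|^2$. The resulting perturbation has no component of degree below $k$ in ξ. Smoothing only multiplies an exponential function by a constant, so it preserves the pointwise constraint of Definition 1.1 up to a small factor.

**Reduction to a Gram matrix.** A high moment of a query's bias involves $r$ independent data points. We average over ξ first. The Brascamp–Lieb inequality bounds the result by a power of the operator norm of the off-diagonal Gram matrix of their scaled scores. Hardness thus follows from near-orthogonality of independent scores. For a smooth density the score is automatically subgaussian, and this norm is typically $O(\sqrt{r/d})$.

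## 2 Preliminaries

**Basic notation.** We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|_{\rm op}$ for the operator norm. For $g:\mathbb R\to\mathbb R$, $\|g\|_j$ is its $L^j$ norm under $\mathcal N(0,1)$. The constants $c,C$ may change between occurrences. Standard facts on nets, subgaussian variables and VC classes are in [Ver18].

**Fact 2.1 (Gaussian Brascamp–Lieb inequality [CDP15, Theorem 1(i)]).** Let $Y$ be a centered Gaussian vector in $\mathbb R^r$ with unit variances and covariance at most $jI_r$. Then $\mathbb E\prod_i|g(Y_i)|\le\|g\|_j^r$.

**Fact 2.2.** Let $U_tg(x)=\mathbb E\,g(tx+\sqrt{1-t^2}Z)$, with $Z\sim\mathcal N(0,1)$ and $t\in[0,1]$. If $g$ is orthogonal under $\mathcal N(0,1)$ to all polynomials of degree below $k$, then $\|U_tg\|_2\le t^k\|g\|_2$.

**Fact 2.3 (Mehler's formula).** Let $\psi_0,\psi_1,\dots$ be the Hermite functions, which are orthonormal for Lebesgue measure. The first $k$ of them span the functions $\pi(t)e^{-t^2/2}$ with $\pi$ a polynomial of degree below $k$. For $u>0$,
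$$\sum_{j\ge0}e^{-2uj}\psi_j(t)^2=\frac{e^{-t^2\tanh u}}{\sqrt{\pi(1-e^{-4u})}} .$$

## 3 Statistical Query Lower Bounds: Proofs of Theorems 1.3 and 1.6

For a $(b,\rho,R,\zeta)$-linear model, put
$$y(x)=\frac{s(x)\mathbf 1_G(x)}{\rho\sqrt d},\qquad\text{so that }\|y(x)\|\le1 .$$
Draw $x_1,\dots,x_r$ independently from $P_0$ and write $y_i=y(x_i)$. Let Δ be the matrix with zero diagonal and off-diagonal entries $\langle y_i,y_j\rangle$. Define
$$\lambda=\|\Delta\|_{\rm op},\qquad \omega_{k,r}=\Big(\mathbb E\big[\min(1,\lambda)^{kr}e^{r\lambda}\big]\Big)^{1/(2r)} .$$
Both theorems follow from the next proposition.

**Proposition 3.1 (Generic lower bound).** *For every $\eta\in(0,1)$ there is $B_0(\eta)$ with the following property. Consider a $(b,\rho,R,\zeta)$-linear model with $a:=b\rho\le1$. Suppose that $B\ge B_0(\eta)$ and an integer $k$ satisfy*
$$aB+a^2/2+R\le L/2,\qquad 1\le k\le(1-\eta)B^2/2. \tag{1}$$
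*Suppose also that $\Pr[\|\theta\|\le\delta]\le1/2$ for $\theta\sim\mathcal N(0,b^2I_d/d)$. If an algorithm estimates every $\theta\in\Theta_0$ to error δ with $q$ queries to $\mathrm{STAT}(\tau)$, then for every even $r\ge2$,*
$$\tau\le18\,\omega_{k,r}(100q)^{1/r}+2\zeta .$$

We prove it in Section 3.1, and bound $\omega_{k,r}$ in Sections 3.2 and 3.3.

### 3.1 Proof of Proposition 3.1

We first construct a univariate function. As in [DKP26], we make the likelihood ratio constant on a long interval and then repair its moments. Our repair is an orthogonal projection for Lebesgue measure.

**Lemma 3.2.** *Let $0<a\le1$, $B\ge B_0(\eta)$ and $1\le k\le(1-\eta)B^2/2$. There is a function $g$, orthogonal under $\mathcal N(0,1)$ to all polynomials of degree below $k$, such that for all $t$,*
$$e^{at-aB}\le1+g(t)\le e^{at+aB},\qquad |g(t)|\le2ae^{|t|}.$$

*Proof.* Put $A=B-1$. For $B_0$ large, $2k\le(1-\eta/2)A^2$. Define
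$$w(t)=\exp\big(a\operatorname{sgn}(t)(|t|-A)_+\big).$$
Then $|\log w(t)-at|\le aA$ and $|w(t)-1|\le ae^{|t|}\mathbf 1(|t|>A)$. Set
$$z=\sum_{j<k}\psi_j\int_{\mathbb R}(w-1)\psi_j\,dt,\qquad g=w-1-z .$$
By Fact 2.3, $g$ has the required orthogonality. It suffices to prove
$$|z(t)|\le\tfrac a2\,w(t)\quad\text{for all }t. \tag{2}$$
Indeed, (2) gives $|\log(1+g)-\log w|\le a$, and both claimed bounds follow.

Let $\Lambda=\sum_{j<k}\psi_j^2$. By Fact 2.3, for every $u>0$,
$$\Lambda(t)\le\frac{\exp(2ku-t^2\tanh u)}{\sqrt{\pi(1-e^{-4u})}} .$$
Taking $u=1/k$ gives $\Lambda\le5\sqrt k\le5A$ everywhere. Taking $u=u(\eta)$ with $\tanh u\ge(1-\eta/4)u$ gives $\Lambda(t)\le C_\eta e^{-\eta ut^2/4}$ for $|t|\ge A$. By Cauchy–Schwarz in the index $j$,
$$|z(t)|\le a\sqrt{\Lambda(t)}\int_{|v|>A}e^{|v|}\sqrt{\Lambda(v)}\,dv\le a\sqrt{\Lambda(t)}\,C_\eta e^{-c_\eta A^2}.$$
On $[-A,A]$ we have $\sqrt\Lambda/w\le\sqrt{5A}$. Outside this interval, $\sqrt\Lambda/w\le e^{|t|}\sqrt\Lambda\le C_\eta$. Hence (2) holds once $B_0$ is large. ∎

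**The hard instances.** Let $\xi\sim\mathcal N(0,I_d)$, $\theta=b\xi/\sqrt d$ and $\alpha=e^{-L/2}$. With $g$ from Lemma 3.2, define
$$h_\xi(x)=\mathbb E_{Z\sim\mathcal N(0,1)}\;g\Big(\langle\xi,y(x)\rangle+\sqrt{1-\|y(x)\|^2}\,Z\Big).$$
This function vanishes off $G$. It satisfies $|h_\xi|\le Ce^{\|\xi\|}$, which justifies all exchanges of expectations below. For $\theta\in\Theta_0$, let $Q_\xi$ have visible density
$$f_\xi=\alpha p_0(1+h_\xi)\ \text{ on }G,\qquad f_\xi=\alpha p_\theta\ \text{ off }G,$$
and put its remaining mass on $\perp$. The reference distribution $Q_*$ has visible density $\alpha p_0$.

**Lemma 3.3.** *For $\theta\in\Theta_0$, $Q_\xi$ is an ε-corrupted version of $P_\theta$.*

*Proof.* The claim is immediate off $G$. On $G$ we have $a\langle\xi,y\rangle=\langle\theta,s\rangle$. Averaging the first bound of Lemma 3.2 over $Z$ gives
$$\Big|\log(1+h_\xi)-\langle\theta,s\rangle-\tfrac{a^2}2(1-\|y\|^2)\Big|\le aB .$$
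By (1), $p_0(1+h_\xi)/p_\theta$ lies in $[e^{-L/2},e^{L/2}]$. Therefore $(1-\varepsilon)p_\theta\le f_\xi\le p_\theta$. ∎

The next lemma holds for arbitrary fixed data points.

**Lemma 3.4.** *Let $\Psi(x_1,\dots,x_r)=\mathbb E_\xi\prod_{i\le r}h_\xi(x_i)$. Then*
$$|\Psi|\le\big(9a\min(1,\lambda)^{k/2}e^{\lambda/2}\big)^r .$$
*In particular, $\|\Psi\|_{L^2(P_0^{\otimes r})}\le(9a\,\omega_{k,r})^r$.*

*Proof.* Use an independent copy of $Z$ for each factor. This gives $\Psi=\mathbb E\prod_i g(Y_i)$ with $Y\sim\mathcal N(0,I_r+\Delta)$. Lemma 3.2 implies $\|g\|_j\le3ae^{j/2}$ for $j\ge2$.

If $\lambda\ge1$, Fact 2.1 with $j=1+\lambda$ proves the claim. If $\lambda=0$, then $\Psi=0$.

Suppose $0<\lambda<1$. The matrix $I_r+\Delta/\lambda$ has unit diagonal and lies between $0$ and $2I_r$. Let $Y'$ be a centered Gaussian vector with this covariance, and let $Z'$ be an independent standard Gaussian vector. Then $\sqrt\lambda\,Y'+\sqrt{1-\lambda}\,Z'$ has the law of $Y$. Integrating out $Z'$ and applying Facts 2.1 and 2.2, we obtain
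$$|\Psi|=\Big|\mathbb E\prod_iU_{\sqrt\lambda}\,g(Y_i')\Big|\le\|U_{\sqrt\lambda}\,g\|_2^r\le(3ea\,\lambda^{k/2})^r .\qquad∎$$

*Proof of Proposition 3.1.* Fix a query φ and put $\bar\phi=\phi-\phi(\perp)$, so that $|\bar\phi|\le2$. Let $F(\xi)=\mathbb E_{P_0}[\bar\phi\,h_\xi]$. For $\theta\in\Theta_0$,
$$|\mathbb E_{Q_\xi}\phi-\mathbb E_{Q_*}\phi|=\Big|\int_{\mathcal X}\bar\phi\,(f_\xi-\alpha p_0)\Big|\le|F(\xi)|+2\zeta .$$
By Lemma 3.4,
$$\mathbb E_\xi F(\xi)^r=\mathbb E_{x_1,\dots,x_r}\Big[\Psi\prod_i\bar\phi(x_i)\Big]\le(18\,\omega_{k,r})^r .$$
Suppose τ exceeds the claimed bound. By Markov's inequality, $|F(\xi)|+2\zeta>\tau$ has probability at most $1/(100q)$.

Use the oracle that answers $\mathbb E_{Q_*}\phi$ whenever this is valid, and answers exactly otherwise. Fix the algorithm's randomness, and consider its run on exact answers from $Q_*$. The queries and the output $\hat\theta$ of this run do not depend on ξ. By a union bound, the probability that $\theta\in\Theta_0$ and the actual run differs from this one is at most $0.01$. By Anderson's inequality,
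$$\Pr[\|\hat\theta-\theta\|\le\delta]\le\Pr[\|\theta\|\le\delta]\le1/2 .$$
So the probability that $\theta\in\Theta_0$ and the algorithm succeeds is at most $0.51$. The algorithm's guarantee makes it at least $0.9\cdot\frac23=0.6$, a contradiction. ∎

### 3.2 Smooth Location Families: Proof of Theorem 1.3

**Lemma 3.5.** *Suppose $\mathbb E e^{\langle w,y\rangle}\le2e^{\|w\|^2/(2d)}$ for all $w\in\mathbb R^d$. Then $\omega_{k,r}\le(Ckr/d)^{k/4}$ for all $k\ge1$ and $r\le d/512$.*

*Proof.* For $S\subseteq[r]$, let $\Delta_S$ keep the entries of Δ in $S\times S^c$ and set the others to zero. For uniformly random $S$ we have $\Delta=4\,\mathbb E_S\Delta_S$. Hence
$$\lambda\le8\max_{S,u,v}u^\top\Delta_Sv,$$
where $u$ and $v$ range over $1/4$-nets of the unit spheres of $\mathbb R^S$ and $\mathbb R^{S^c}$. There are at most $18^r$ triples $(S,u,v)$.

Fix a triple and put $w=\sum_{j\notin S}v_jy_j$. Then $\|w\|^2\le1+\lambda$ and $u^\top\Delta_Sv=\sum_{i\in S}u_i\langle y_i,w\rangle$. Conditionally on $w$, a Chernoff bound shows that this sum exceeds $t\|w\|$ with probability at most $2^re^{-dt^2/2}$.

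Let $X=\lambda^2/(1+\lambda)$. A union bound gives
$$\Pr[X>64t^2]\le36^re^{-dt^2/2},\qquad\text{and therefore}\qquad\mathbb E e^{dX/256}\le2\cdot36^r .$$
We have $\min(1,\lambda)^2\le2X$ and $\lambda\le1+X$. Also $(2X)^{kr/2}\le(512kr/d)^{kr/2}e^{dX/512}$. Since $r\le d/512$,
$$\omega_{k,r}^{2r}\le e^r(512kr/d)^{kr/2}\,\mathbb E e^{dX/256}\le(Ckr/d)^{kr/2}.\qquad∎$$

*Proof of Theorem 1.3.* An oracle with $\tau\ge1$ may always answer $0$, so a successful algorithm has $\tau<1$. By enlarging $C$, we may thus assume that $d/(k+\log q)$ exceeds a large constant.

Take $s=\nabla V$. Smoothness gives, for all $x$ and θ,
$$\Big|\log\frac{p_\theta(x)}{p_0(x)}-\langle\theta,s(x)\rangle\Big|\le\frac{\|\theta\|^2}2. \tag{3}$$
Since $p_\theta$ integrates to one, (3) implies the known fact [Neg22] that the score is subgaussian:
$$\mathbb E_{P_0}e^{\langle w,s\rangle}\le e^{\|w\|^2/2}\quad\text{for all }w. \tag{4}$$
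Averaging (4) over $w\sim\mathcal N(0,I_d/2)$ gives $\mathbb E e^{\|s\|^2/4}\le2^{d/2}$.

Choose
$$\rho=3,\qquad G=\{\|s\|^2\le9d\},\qquad b=2\delta,\qquad\Theta_0=\{\delta<\|\theta\|\le4\delta\}.$$
As $d$ is large, $\Theta_0$ has prior probability at least $0.9$. It lies in the unit ball when $c$ is small. Markov's inequality gives $P_0(G^c)\le e^{-1.9d}$. For $\|\theta\|\le1$, (3) and (4) give $\mathbb E_{P_0}(p_\theta/p_0)^2\le e^3$, so $P_\theta(G^c)\le5e^{-0.95d}$ by Cauchy–Schwarz. The model is therefore $(2\delta,3,8\delta^2,e^{-d/2})$-linear.

Here $a=6\delta$. Take $\eta=1/2$ and $B=\gamma/24$. Then $aB=L/4$ and $a^2/2+R=26\delta^2\le26c^2L$. For small $c$, all hypotheses of Proposition 3.1 hold.

By (4), $\mathbb E e^{\langle w,y\rangle}\le1+e^{\|w\|^2/(18d)}$, so Lemma 3.5 applies. Take $r=2\lceil1+(\log q)/k\rceil$. Then $kr\le4(k+\log q)$, $r\le d/512$ and $(100q)^{1/r}\le10e^{k/2}$. We conclude that
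$$\tau\le\Big(\frac{C(k+\log q)}d\Big)^{k/4}+2e^{-d/2}.$$
Since $e^{-d/2}\le(k/d)^{k/4}$, the last term is absorbed by enlarging $C$. ∎

### 3.3 Regular Models: Proof of Theorem 1.6

Choose $\eta'>0$ small in terms of η, and set
$$b=(1+\eta')\delta,\quad\rho=(1+\eta')\sqrt{\mathcal I},\quad B=\frac{(1-\eta')L}{2b\rho},\quad k=\Big\lfloor\frac{(1-\eta')B^2}2\Big\rfloor .$$
For small δ we have $a\le1$, $B\ge B_0(\eta')$ and $a^2/2+Kb^2\le\eta'L/2$. Since $\|\theta\|\to b>\delta$ in probability, Proposition 3.1 applies for large $d$, with $\eta'$ in place of η.

For small $\eta'$ and δ we also have $k\ge(1-\eta/2)\gamma^2/(8\mathcal I)$. The assumed tolerance is thus at least $d^{-(1-\eta/2)k/4}$. As $\zeta=d^{-\omega(1)}$, for every even $r$ and all large $d$,
$$d^{-(1-\eta/2)k/4}\le C\,\omega_{k,r}\,q^{1/r}. \tag{5}$$

Conditioning on $y_2$ shows that $\|\langle y_1,y_2\rangle\|_{L^j}\le M_j/(\rho\sqrt d)$. Bounding λ by the sum of the absolute entries of Δ, and also by the largest absolute row sum, gives
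$$\|\lambda\|_{L^j}\le\frac{r^2M_j}{\rho\sqrt d},\qquad\lambda\le r .$$
For fixed $r$, it follows that $\omega_{k,r}=O(d^{-k/4})$. Then (5) gives $q=\Omega(d^{\eta kr/8})$. Since $r$ is arbitrary, $q=d^{\omega(1)}$.

Now suppose $M_j\le j^{O(1)}$. Take an even $r=\Theta(d^\kappa)$, with $\kappa>0$ so small that $\nu:=\|\lambda\|_{L^{r^2}}\le d^{-(1-\eta/4)/2}$ for large $d$. Separating the cases $\lambda\le1$ and $1<\lambda\le r$ gives
$$\min(1,\lambda)^{kr}e^{r\lambda}\le e^r\lambda^{kr}+(e\lambda)^{r^2}.$$
For large $d$ we have $r\ge k$ and $e\nu\le1$, so $\omega_{k,r}^{2r}\le2(e\nu)^{kr}$. Hence $\omega_{k,r}=O(d^{-(1-\eta/4)k/4})$, and (5) gives $q\ge2^r$. ∎

## 4 Matching Upper Bounds: Proof of Theorem 1.4

### 4.1 Structural Lemma

Put $T=1+2\sigma\sqrt k$. For a unit vector $u$, define
$$m_u(\mu)=\mathbb E_{x\sim P_\mu}\big(1+\langle u,x\rangle/T\big)^k .$$

**Lemma 4.1.** *For $\|\mu\|\le1$ we have $m_u(\mu)\ge2^{-k}$. If $\mu,\mu'$ lie in the unit ball and $\langle u,\mu-\mu'\rangle\ge\delta$, then $m_u(\mu)>\frac4{1-\varepsilon}\,m_u(\mu')$.*

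*Proof.* The function $N(t)=\|T+t+\langle u,Z\rangle\|_{L^k}$ is convex, and $m_u(\mu)=(N(\langle u,\mu\rangle)/T)^k$. Jensen's inequality gives $N(t)\ge T+t$, which proves the first claim.

We have $N(-T)\le(T-1)/2$ and $N(-1)\ge T-1$. By convexity, $N$ has slope at least $1/2$ on $[-1,1]$. Also $N\le2T$ there. Therefore
$$\frac{m_u(\mu)}{m_u(\mu')}\ge\Big(1+\frac\delta{4T}\Big)^k\ge e^{\delta\sqrt k/(24\sigma)}>\frac4{1-\varepsilon}$$
when $C$ is large. ∎

### 4.2 The Estimators and Their Correctness

**The SQ estimator.** Let $f$ be the visible density. Put $\tilde x=(1,x/T)$ and $W=\int\tilde x^{\otimes k}f(x)\,dx$. This is a symmetric tensor in a space of dimension $J=\binom{d+k}k\le(2ed/k)^k$.

A $1/2$-net of size $5^d$ shows that $\|Z\|$ has $L^{2d}$ norm $O(\sigma\sqrt d)$. Since $k\le d$, it follows that $\mathbb E_{P_\mu}\|\tilde x\|^{2k}\le(C_1d/k)^k$ for a constant $C_1$.

Let $M=C_2d/k$. Query the $J$ coordinates, in an orthonormal basis, of $M^{-k}\tilde x^{\otimes k}\mathbf 1(\|\tilde x\|\le M)$, with value $0$ on $\perp$. Multiplying the answers by $M^k$ gives a tensor $\widehat W$ with
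$$\|\widehat W-W\|\le(C_1/C_2)^k+M^k\sqrt J\,\tau\le(1-\varepsilon)4^{-k}.$$
The last step holds for $\tau=(k/(Cd))^{2k}$ if $C_2$, and then $C$, are large.

Output any $\hat\mu$ in the unit ball such that, for all unit $u$,
$$\tfrac{1-\varepsilon}2\,m_u(\hat\mu)\le\langle\widehat W,(1,u)^{\otimes k}\rangle\le2\,m_u(\hat\mu).$$
As $k$ is even, $\langle W,(1,u)^{\otimes k}\rangle$ lies between $(1-\varepsilon)m_u(\mu)$ and $m_u(\mu)$. Replacing $W$ by $\widehat W$ changes it by at most $(1-\varepsilon)2^{-3k/2}\le(1-\varepsilon)m_u(\mu)/2$. So $\mu$ is feasible. By Lemma 4.1, any two feasible points are within δ of each other.

**The sample estimator.** Put $\kappa=e^{-Lk}/(8k)$. For a halfspace $H$, let $\widehat F(H)$ be the fraction of samples that are visible and lie in $H$. By the VC inequality, $O(d/\kappa^2)$ samples ensure, with probability $2/3$, that $|\widehat F(H)-\int_Hf|\le\kappa$ for all $H$. Output any $\hat\mu$ such that, for all $H$,
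$$(1-\varepsilon)P_{\hat\mu}(H)-\kappa\le\widehat F(H)\le P_{\hat\mu}(H)+\kappa .$$
Then $\mu$ is feasible, and $P_\mu(H)\ge(1-\varepsilon)P_{\hat\mu}(H)-2\kappa$ for all $H$.

Suppose $\|\hat\mu-\mu\|>\delta$. Let $u$ be the direction of $\hat\mu-\mu$, and put $S(t)=\Pr[\langle u,Z\rangle\ge t]$. The last inequality gives $S(t+\delta)\ge e^{-L}S(t)-2\kappa$ for all $t$. Chebyshev's inequality gives $S(-2\sigma)\ge1/2$, so after $k$ steps $S(k\delta-2\sigma)\ge e^{-Lk}/4$. On the other hand, subgaussianity gives $S(k\delta-2\sigma)\le2e^{-ck^2\delta^2/\sigma^2}$. These bounds are incompatible when $k\delta^2\ge C$ and $C$ is large. ∎

## 5 Conclusions

The information–computation gap of [DKP26] requires only an approximately linear log-likelihood whose scores have norm $O(\sqrt d)$ and are nearly orthogonal across samples. Its order therefore cannot be improved, within the SQ model, by any smooth choice of base distribution.

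We have not proved an upper bound matching the constant in Theorem 1.6. It would also be useful to understand models in which the norm of the score fluctuates. Gaussian linear regression is one: there $\|s\|^2/d$ is essentially the squared noise, so the norm condition of Definition 1.5 fails. This is consistent with the efficient estimator of [VPHK26].

## Appendix

## A Additional Discussion on Related Work

**Realizable contamination.** The closest works are [DKP26] and [VPHK26], whose computational lower bounds concern Gaussian data. Later work gives memory–sample tradeoffs for Gaussian mean testing [PGV+26], and statistical lower bounds when individual coordinates go missing [CKK26]. Adding independent noise transfers Gaussian hardness to distributions that have a Gaussian convolution factor. Theorem 1.3 needs no such factor.

**Universality of computational gaps.** Kunisky [Kun24] proves universality for low coordinate degree tests, with the noise channel entering through its Fisher information. Reductions give universality for sparse mixtures [BB19] and for problems such as tensor PCA [LBP25]. In these results the non-Gaussian noise acts independently on scalar entries. Theorem 1.3 allows arbitrary dependence among the coordinates of a sample.

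**Tools.** The use of moment matching for these SQ bounds comes from [DKS17]. Controlling a query through high moments over a random alternative appears in [BBH+21, DKRS23]. The scale $\sqrt{2k}$ in Lemma 3.2 is the Mhaskar–Rakhmanov–Saff number of the Gaussian weight [MS84]. Bounds for products of functions of high Hermite rank, of which Lemma 3.4 is an example, go back to Taqqu [Taq77].

## B Omitted Details from Section 1: Proof of Corollary 1.7

**Product families.** Take $s(x)=(V'(x_i))_{i\le d}$. Under $P_0$ its coordinates are independent and centered. The Marcinkiewicz–Zygmund inequality therefore gives $M_j<\infty$ for all $j$.

Let $H_t(x)=\sup_{|h|\le t}|V''(x+h)|$ and $K_1=1+\mathbb EH_2(Z)^2$. For $b\le1$, define
$$G=\Big\{\|s\|^2\le\mathcal Id+d^{7/8},\ \sum_iH_1(x_i)^2\le K_1d\Big\},\qquad\Theta_0=\Big\{\sum_i\theta_i^4\le\frac{30b^4}d\Big\}.$$
By Markov's inequality, $\Theta_0$ has prior probability at least $0.9$. On $\Theta_0$ we have $\|\theta\|_\infty\le(30/d)^{1/4}$, which is at most $1$ for large $d$. For $x\in G$, Taylor's theorem and Cauchy–Schwarz give
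$$\Big|\log\frac{p_\theta}{p_0}-\langle\theta,s\rangle\Big|\le\frac12\sum_i\theta_i^2H_1(x_i)\le\frac12\sqrt{30K_1}\,b^2 .$$

Write a sample from $P_\theta$ as $x=z+\theta$ with $z\sim P_0$. Since all moments are finite, with probability $1-d^{-\omega(1)}$ we have both $\|s(z)\|^2\le\mathcal Id+d^{3/4}$ and $\sum_iH_2(z_i)^2\le K_1d$. On this event, $H_1(x_i)\le H_2(z_i)$ and
$$\|s(x)-s(z)\|\le\|\theta\|_\infty\sqrt{K_1d}=O(d^{1/4}).$$
So $x\in G$ for large $d$. This holds uniformly over $\Theta_0$, which contains $0$, and proves regularity.

**Covariance estimation.** Identify the symmetric $m\times m$ matrices, under the Frobenius norm, with $\mathbb R^d$ for $d=m(m+1)/2$. For $b\le1/4$, take
$$P_\theta=\mathcal N(0,(I-\theta)^{-1}),\qquad s(x)=\tfrac12(xx^\top-I),$$
$$G=\{\|x\|^2\le m+m^{3/4}\},\qquad\Theta_0=\{\|\theta\|_{\rm F}\le2b\}.$$
For large $m$, the set $\Theta_0$ has prior probability at least $0.9$. On $\Theta_0$,
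$$\Big|\log\frac{p_\theta}{p_0}-\langle\theta,s\rangle\Big|=\tfrac12\big|\log\det(I-\theta)+\operatorname{tr}\theta\big|\le2b^2 .$$
On $G$ we have $\|s\|_{\rm F}^2\le(\|x\|^4+m)/4\le(\frac12+o(1))d$.

For $\theta\in\Theta_0$, the covariance $\Sigma=(I-\theta)^{-1}$ lies between $\frac12I$ and $2I$ and has trace $m+O(\sqrt m)$. Bernstein's inequality gives $P_\theta(G^c)\le e^{-\Omega(\sqrt m)}$. Gaussian hypercontractivity gives $M_j\le j$ for $j\ge2$. So the model is regular with $\mathcal I=1/2$.

Apply Theorem 1.6 with a small $\eta'$ and accuracy $\delta'=(1+\eta')\delta$. Its proof uses only parameters in $\Theta_0$, with $b\le2\delta'$. For these parameters,
$$\|\Sigma-I-\theta\|_{\rm F}\le2\|\theta\|_{\rm F}^2\le32\delta'^2 .$$
Hence, for small δ, a δ-accurate estimate $\widehat\Sigma$ yields the $\delta'$-accurate estimate $\widehat\Sigma-I$ of θ. Since $d=m^{2-o(1)}$, the claim follows by taking $\eta'$ small in terms of η. ∎

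## C Hardness for Low-Degree Tests

A function of $n$ samples has *sample-wise degree* at most $\ell$ if it is a sum of square-integrable functions, each depending on at most $\ell$ samples. This class contains all polynomials of degree $\ell$. The *advantage* of such a function is the difference of its means under the alternative and the null, divided by its standard deviation under the null.

**Corollary C.1.** *In the setting of Theorem 1.3, consider testing $Q_*^{\otimes n}$ against $\mathbb E_\xi Q_\xi^{\otimes n}$, where ξ is conditioned on $\delta<\|\theta\|\le4\delta$. If $n\le(d/(Ck\ell))^{k/2}$, every function of sample-wise degree at most $\ell$ has advantage at most $1$.*

*Proof.* Since $n\ge1$, we may assume that $d/(k\ell)$ is large. Let $\bar Q_\xi=dQ_\xi/dQ_*-1$. For independent conditioned copies $\xi,\xi'$, put $\chi=\langle\bar Q_\xi,\bar Q_{\xi'}\rangle_{Q_*}$. Expanding the product likelihood ratio into orthogonal terms shows that the largest squared advantage is $\sum_{j=1}^\ell\binom nj\mathbb E\chi^j$; see [BBH+21].

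Put $e_\xi=\mathbf 1_{G^c}(p_\theta/p_0-1)$. Then $\bar Q_\xi=\mathcal T(h_\xi+e_\xi)$, where $\mathcal T$ extends a function $w$ to $\perp$ by the value $-\frac\alpha{1-\alpha}\mathbb E_{P_0}w$. As a map from $L^2(P_0)$ to $L^2(Q_*)$, it satisfies $\|\mathcal T\|_{\rm op}^2\le\frac\alpha{1-\alpha}\le2/L$.

Let $r\le d/512$ be even. We have $\mathbb E\chi^r=\|\mathbb E_\xi\bar Q_\xi^{\otimes r}\|^2$, and $h_\xi$ and $e_{\xi'}$ have disjoint supports. Hence
$$\|\chi\|_{L^r}\le\frac2L\Big(\big\|\langle h_\xi,h_{\xi'}\rangle_{P_0}\big\|_{L^r}+\sup_\xi\|e_\xi\|_{L^2(P_0)}^2\Big).$$

Without conditioning, $\mathbb E\langle h_\xi,h_{\xi'}\rangle^r=\mathbb E\Psi^2$. Conditioning increases this even moment by a factor of at most $0.9^{-2}$. Lemmas 3.4 and 3.5 thus bound the first term by $C\delta^2(Ckr/d)^{k/2}$.

By (3), (4) and $|e^t-1|\le|t|e^{|t|}$, we have $\|p_\theta/p_0-1\|_{L^4(P_0)}=O(\delta)$. Cauchy–Schwarz then bounds the second term by $C\delta^2e^{-d/2}$.

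Since $\delta^2\le L$, we obtain $\|\chi\|_{L^r}\le(C'kr/d)^{k/2}$ for an absolute constant $C'$. Take the even $r\in\{\ell,\ell+1\}$. If the constant $C$ in the statement is large, then $n\|\chi\|_{L^r}\le1/2$. The squared advantage is therefore at most $\sum_{j\ge1}2^{-j}/j!<1$. ∎
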